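# Reversing Time in Variational Regret Bounds: The Square-Root Rate Ends at Dimension Four

Claude

*Autonomous unpublished manuscript*

#### Abstract

Yang's online accelerated gradient method has dynamic regret $O(\sqrt{WP})$ in every dimension, where $W$ bounds the functional variation and $P\ge W$ bounds the path variation. His proof charges only the *increases* of the losses to $W$. We ask what happens when only the *decreases* are charged. For smooth convex losses in $\mathbb R^d$, one gradient query per round and sufficiently long horizons, we show that the minimax dynamic regret is $W^{1-\beta}P^{\beta}$ up to logarithmic factors, where

$$\beta=1-\min_{0\le j\le d-1}\frac{2+2^{-j}}{d+2-j}.$$

The square-root bound therefore survives time reversal, up to logarithms, exactly when $d\le4$. For Lipschitz losses the exponent is $1-2^{1-d}$. The lower bounds hold even for randomized learners with full information.

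## 1 Introduction

Yang [14] bounded the dynamic regret of an online version of Nesterov's method by the geometric mean of the functional variation and the path variation. Both quantities are unchanged when the losses are listed in reverse order. The proof lacks this symmetry, because it only needs upper bounds on $f_{t+1}-f_t$. For pointwise decreasing losses in $[0,1]$ it gives regret $O(\sqrt P)$, whatever their functional variation. Does the same bound hold for increasing losses? Such losses arise, for example, when a decision is judged by the worst of a growing list of scenarios. More generally, what regret is possible when only the downward half of the variation is bounded?

Earlier bounds use the two-sided variation [3, 6], its upward half [4], or the path variation alone [15]. The recent accelerated tracking method of [7] also assumes two-sided drift. The closest geometric work concerns nested feasible sets. There, movement and constraint violation have been bounded through mean width [8], area and perimeter [1], and convex body chasing [12], while [2] removes caps from a convex body to obtain a lower bound for one particular algorithm. We borrow the use of volume potentials and of successively removed extreme points from this line of work.

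In this paper we determine the optimal exponent in every dimension. The main ingredient is an inequality for the upper envelope of affine functions whose slopes follow a short path (Lemma 3). It shows that near-minimizers with a short path remain good when they are played with a delay. We produce such points from one gradient per round by combining accuracy certificates [10] with convex function chasing [13]. As in [14], the query point may differ from the action. The resulting bound is sublinear in $P$ in every fixed dimension, whereas path variation alone gives $O(P)$ with full information [15].

## 2 Preliminaries and Notations

Throughout, $\|\cdot\|$ is the Euclidean norm and $a_+=\max(a,0)$. In round $t$ the learner plays $x_t\in\Omega$ and pays $f_t(x_t)$. It also chooses $y_t\in\Omega$ and observes a subgradient $g_t$ of $f_t$ at $y_t$. It observes no loss values. Let $x_t^*$ be a minimizer of $f_t$ over $\Omega$, and write $f^*=\min_\Omega f$ for any function $f$. The dynamic regret is

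$$\mathcal R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t^*\big).$$

The upward, downward and path variations are

$$V^+=\sum_{t<T}\max_{\Omega}\,(f_{t+1}-f_t)_+,\qquad V^-=\sum_{t<T}\max_{\Omega}\,(f_t-f_{t+1})_+,\qquad V^p=\sum_{t<T}\|x_{t+1}^*-x_t^*\|.$$

The functional variation $V^f=\sum_{t<T}\max_\Omega|f_{t+1}-f_t|$ dominates both $V^+$ and $V^-$. Reversing time exchanges $V^+$ with $V^-$ and preserves $V^p$. Table 1 places our results among the earlier ones.

| Budgets | Reference | Regret | Feedback |
|---|---|---|---|
| $V^f$ | [3] | $O(W^{1/3}T^{2/3})$ | one noisy gradient |
| $V^p$ | [15] | $O(P)$ | full information |
| $V^+$ | [4] | $O(W)$ | full information |
| $V^+,V^p$ | proof in [14] | $O(\sqrt{WP})$, smooth losses | one gradient |
| $V^-,V^p$ | Theorem 4 | $O(W^{1-\beta}P^\beta\ln^4T)$ | one gradient |
| $V^-,V^p$ | Theorem 5 | at least $W^{1-\beta}P^\beta/C$ | even full information |

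Table 1: Dynamic regret bounds. Here $W$ bounds one plus the listed functional variation, $P$ bounds $1+V^p$, and $W\le P$.

We work under the following assumptions. Other scales reduce to these by rescaling the domain and the losses.

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is compact and convex, has diameter at most $1$, and contains the ball of radius $r>0$ about the origin.

**Assumption 2.** Each loss satisfies $0\le f_t\le1$ on $\Omega$.

**Assumption 3.** The losses are convex on $\mathbb R^d$. Either all have $1$-Lipschitz gradients (the *smooth case*), or all are $1$-Lipschitz (the *Lipschitz case*).

The letter $C$ denotes positive constants that depend only on $d$ and $r$. In the smooth case, convexity and Assumption 2 give $r\|\nabla f_t(0)\|\le1$. So in both cases all subgradients on $\Omega$ have norm at most $G=1+1/r$.

For $1\le W\le P$, a sequence is *$(W,P)$-admissible* if it satisfies these assumptions together with $1+V^-\le W$ and $1+V^p\le P$. For such a sequence, define the *shifted losses*

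$$F_t=f_t+\sum_{s<t}\max_\Omega\,(f_s-f_{s+1})_+ .$$

They have the same subgradients, minimizers and regret as the $f_t$, and

$$0\le F_1\le F_2\le\dots\le F_T\le W\quad\text{on }\Omega.\tag{1}$$

Finally, with $j$ ranging over integers, let

$$\beta=\max_{0\le j\le d-1}\beta_j,\quad \beta_j=\frac{d-j-2^{-j}}{d-j+2}\quad\text{(smooth case)},\qquad\quad\beta=1-2^{1-d}\quad\text{(Lipschitz case)}.$$

For $d=1,\dots,6$ the smooth exponent is $0,\ \frac14,\ \frac25,\ \frac12,\ \frac7{12},\ \frac9{14}$.

## 3 Online Anchored Cutting-Plane Method

We recall two tools, assemble them into an online method, and then prove matching upper and lower bounds.

### 3.1 Accuracy Certificates and Convex Function Chasing

The first tool is the center-of-gravity method with an accuracy certificate in the sense of [10]. Appendix A gives the short proof.

**Lemma 1.** Let $K=\lceil3d\ln(eT)\rceil$. There is a procedure that chooses $y_1,\dots,y_K\in\Omega$, receives an arbitrary vector $v_t$ with $\|v_t\|\le G+1$ after each choice, and then outputs convex weights $\lambda_t$ such that

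$$\sum_t\lambda_t\langle v_t,y_t-u\rangle\le\eta:=\frac{G+1}T\qquad\text{for all }u\in\Omega.$$

The second tool is Sellke's theorem [13]. A chaser starts at $a_1\in\mathbb R^d$. In step $b$ it sees a convex function $\kappa_b:\mathbb R^d\to[0,\infty)$, moves to $a_{b+1}$, and pays

$$\mathrm{cost}_b=\|a_{b+1}-a_b\|+\kappa_b(a_{b+1}).$$

The theorem provides a deterministic online chaser whose total cost is at most $d+1$ times that of any sequence with the same starting point. For $\Lambda$-Lipschitz requests we can keep the chaser in $\Omega$: give it $\kappa_b+\Lambda\operatorname{dist}(\cdot,\Omega)$ and project its answers onto $\Omega$. Projection does not increase the cost, so the guarantee holds against all sequences in $\Omega$.

### 3.2 Online Anchored Cutting-Plane Method

Algorithm 1 minimizes the loss plus a multiple of the distance to an anchor. The chaser moves the anchor.

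**Algorithm 1** Online Anchored Cutting-Plane Method

1. Set $J=\lceil\log_2T\rceil$, $\mu_l=2^{-l}W/P$ and $a_1=w_0=0$.
2. For blocks $b=1,2,\dots$ of $(J+1)K$ rounds each, carry out steps 3–6.
3. Play $w_{b-1}$ throughout the block.
4. For stages $l=0,\dots,J$ in this order, spend $K$ rounds on the procedure of Lemma 1. Answer its query $y_t$ by $v_t=g_t+\mu_l\nu_t$, where $\nu_t$ is a subgradient of $\|\cdot-a_b\|$ at $y_t$. Put $\bar y_l=\sum_t\lambda_ty_t$.
5. Set $w_b=\bar y_0$.
6. Give the chaser $\kappa_b(x)=\mu_0^{-1}\max_{t\in\text{block }b}\langle g_t,x-y_t\rangle_+$ and receive $a_{b+1}\in\Omega$.

**Theorem 4.** (Upper Bound) On every $(W,P)$-admissible sequence, Algorithm 1 satisfies

$$\mathcal R_T\le C\,W^{1-\beta}P^\beta\ln^4(eT).$$

**Theorem 5.** (Lower Bound) Let $\Omega$ be the ball of radius $1/2$ about the origin, let $1\le W\le P$, and let $T\ge P^4/W^3$. For every randomized learner, even one that sees all of $f_t$ after playing, some $(W,P)$-admissible sequence gives

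$$\mathbb E\,\mathcal R_T\ge W^{1-\beta}P^\beta/C.$$

Thus the bound $\sqrt{WP}$ is attainable up to logarithms exactly for $d\le4$ in the smooth case, and exactly for $d\le2$ in the Lipschitz case. Like the method of [14], Algorithm 1 is tuned with the budgets. We do not address running time, the best logarithmic factor, or optimality at shorter horizons.

The proofs rest on several lemmas. The first two concern affine functions $q_1,\dots,q_N$ on the cube $Q=[-1,1]^m$ with

$$\|\nabla q_i\|\le1,\qquad\sum_{i<N}\|\nabla q_{i+1}-\nabla q_i\|\le P.$$

Put $\phi_i=\max_{l\ge i}q_l$ and $H=\max_Q(\phi_1-\phi_N)$. For $i<N$ define the *cell* and the *height*

$$S_i=\{\xi\in Q:q_i(\xi)>\phi_{i+1}(\xi)\},\qquad h_i=\max_Q\,(q_i-\phi_{i+1})_+.$$

The function $q_i-\phi_{i+1}$ is concave, so $S_i$ is convex.

**Lemma 2.** Let $m\ge1$ and $0<\theta\le1$. Call $i$ *narrow* if $S_i$ is nonempty and has $\ell_\infty$-diameter less than $\theta$. Then $\sum_{i\text{ narrow}}h_i\le2\theta\sqrt m\,P$.

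*Proof of Lemma 2.* For a continuous convex function $\psi$ on $Q$, define

$$D(\psi,\xi)=\min_{\zeta\in Q,\ \|\zeta-\xi\|_\infty=\theta}\psi(\zeta)-\min_{\zeta\in Q,\ \|\zeta-\xi\|_\infty\le\theta}\psi(\zeta),\qquad\sigma(\psi)=\sup_{\xi\in Q}D(\psi,\xi)\ge0.$$

Both sets are nonempty because $\theta\le1$. Let $h=(-\min_Q\psi)_+$. We use three properties.

(i) Adding an affine function with slope $x$ changes $\sigma$ by at most $2\theta\|x\|_1$. This is because the affine function varies by at most that amount on each $\ell_\infty$-ball of radius $\theta$.

(ii) We have $\sigma(\psi_+)=(\sigma(\psi)-h)_+$. If $D(\psi,\xi)=0$, then $D(\psi_+,\xi)=0$. If $D(\psi,\xi)>0$, the second minimum is a local minimum on $Q$ and hence a global one. In that case $D(\psi_+,\xi)=(D(\psi,\xi)-h)_+$.

(iii) If $\{\psi<0\}$ is nonempty and has $\ell_\infty$-diameter less than $\theta$, then $\sigma(\psi)\ge h$. To see this, take $\xi$ to be a minimizer.

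Apply these to $\psi=\phi_{i+1}-q_i$, for which $\psi_+=\phi_i-q_i$ and $h=h_i$. We obtain

$$\sigma(\phi_i-q_i)+h_i\mathbf 1\{i\text{ narrow}\}\le\sigma(\phi_{i+1}-q_i)\le\sigma(\phi_{i+1}-q_{i+1})+2\theta\|\nabla q_{i+1}-\nabla q_i\|_1.$$

Sum over $i$ and use $\sigma(\phi_N-q_N)=0$. ∎

**Lemma 3.** For every integer $0\le j\le m$ and all reals $n\ge1$ and $0<\rho\le1$,

$$\sum_{i:\,h_i\ge\rho}h_i\le C_m\Big(\frac Pn+H\,n^{2^j-1}\rho^{-(m-j)/2}\Big).$$

*Proof of Lemma 3.* For $m=0$ the heights sum to $H$, so let $m\ge1$. Replacing $n$ by $2n$, we may assume $n\ge2$. We use the following fact, which follows by comparison with a cone:

(∗) A nonnegative concave function on a bounded convex set with interior in $\mathbb R^{k-1}$ has mean at least $1/k$ times its supremum.

Consider only indices with $h_i\ge\rho$. Let $\pi_I$ be the projection onto a set $I$ of coordinates, and put

$$\omega_{i,k}=\max_{|I|=k}\operatorname{vol}_k(\pi_IS_i),\qquad\omega_{i,0}=1,\qquad\tau_k=n^{1-2^k}.$$

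Say that $i$ has *type* $k\in\{1,\dots,j\}$ if $k$ is the least index with $\omega_{i,k}<\tau_k$.

*Indices of type $k$.* Fix $I$ with $|I|=k-1$, and consider the indices $i$ of type $k$ for which $I$ attains $\omega_{i,k-1}$. For these, $\operatorname{vol}(\pi_IS_i)\ge\tau_{k-1}$. Slice $Q$ by fixing the coordinates in $I$ at a value $\zeta$.

For $l\notin I$, the extent of the slice of $S_i$ in coordinate $l$ is concave in $\zeta\in\pi_IS_i$. Its integral is $\operatorname{vol}_k(\pi_{I\cup\{l\}}S_i)<\tau_k$. By (∗), every slice of $S_i$ has $\ell_\infty$-diameter less than

$$\theta=k\tau_k/\tau_{k-1}=k\,n^{-2^{k-1}}\le1.$$

Let $h_i(\zeta)$ be the height of $i$ after all the functions are restricted to the slice. Restriction does not lengthen the path of the slopes. Lemma 2 therefore gives $\sum_ih_i(\zeta)\le2\theta\sqrt m\,P$ for each $\zeta$, where the sum is over the indices under consideration.

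Moreover, $h_i(\zeta)$ is concave on $\pi_IS_i$ and has maximum $h_i$. Integrating over $\zeta$ and using (∗) again,

$$\frac{\tau_{k-1}}k\sum_ih_i\le2^k\theta\sqrt m\,P.$$

Since $\theta/\tau_{k-1}=k/n$, these heights sum to at most $C_mP/n$. There are at most $2^m$ choices of $I$ over all $k$.

*Indices with no type.* These satisfy $\omega_{i,j}\ge\tau_j$. Let $S_i'$ be $S_i$ shrunk by a factor of two towards a maximizer of $q_i-\phi_{i+1}$. By concavity, $q_i-\phi_{i+1}\ge h_i/2$ on $S_i'$. Define

$$E_i(y)=\min_{\xi\in Q}\Big\{\phi_i(\xi)+\tfrac12\|y-\xi\|^2\Big\},\qquad Y_i=\big\{\xi+\nabla q_i+\zeta:\ \xi\in S_i',\ \|\zeta\|\le\sqrt\rho/2\big\}.$$

Then $E_i\ge E_{i+1}$ and $E_1-E_N\le H$. For $y=\xi+\nabla q_i+\zeta\in Y_i$,

$$E_i(y)\ge q_i(y)-\tfrac12\|\nabla q_i\|^2,\qquad E_{i+1}(y)\le q_i(\xi)-\tfrac12h_i+\tfrac12\|\nabla q_i+\zeta\|^2.$$

Subtracting gives $E_i(y)-E_{i+1}(y)\ge h_i/2-\|\zeta\|^2/2\ge h_i/4$.

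Some $j$-dimensional coordinate projection of $S_i'+\nabla q_i$ has volume at least $2^{-j}\tau_j$. Above each of its points, $Y_i$ contains an $(m-j)$-dimensional ball of radius $\sqrt\rho/2$. Hence $\operatorname{vol}Y_i\ge\tau_j\rho^{(m-j)/2}/C_m$. All the $Y_i$ lie in the ball of radius $\sqrt m+2$. Integrating $E_1-E_N$ over that ball bounds the remaining heights by $C_mH\tau_j^{-1}\rho^{-(m-j)/2}$. ∎

In the next two lemmas, $F_1\le\dots\le F_N$ is any subsequence of the shifted losses of a $(W,P)$-admissible sequence, renumbered. The points $w_1,\dots,w_N\in\Omega$ satisfy

$$\sum_ie_i\le W,\quad\text{where }e_i=F_i(w_i)-F_i^*,\qquad\text{and}\qquad\sum_{i<N}\|w_{i+1}-w_i\|\le P.\tag{2}$$

We bound the *delayed regret* $\mathcal D=\sum_{i<N}\big(F_{i+1}(w_i)-F_{i+1}^*\big)$.

**Lemma 4.** There are numbers $c_i\ge0$ and vectors $p_i$ with $\|p_i\|\le2$ such that

$$F_{i+1}(x)\ge F_{i+1}^*+c_i+\langle p_i,x-w_i\rangle\quad\text{for all }x\in\Omega,\tag{3}$$

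and $\mathcal D\le C\sum_ic_i+CW\ln(eT)$. In the smooth case we also have $\|p_i\|^2\le8c_i$.

The proof is in Appendix B. Its only difficulty is that gradients need not vanish at minimizers on the boundary of $\Omega$.

**Lemma 5.** Under (2), $\mathcal D\le C\,W^{1-\beta}P^\beta\ln(eT)$.

*Proof of Lemma 5.* It suffices to bound $\sum_ic_i$. Evaluating (3) at a minimizer gives $c_i\le\|p_i\|$. So the indices with $\|p_i\|_\infty\le1/T$ contribute at most $\sqrt d$.

Classify the other indices by the number $g\in\{1,\frac12,\frac14,\dots\}$ with $g<\|p_i\|_\infty\le2g$, and by the position and sign of a coordinate of $p_i$ of largest absolute value. There are at most $C\ln(eT)$ classes. Fix one. By symmetry we may assume that in this class $p_i=\|p_i\|_\infty(\xi_i,1)$ with $\xi_i\in[-1,1]^{d-1}$.

The numbers $s_i=F_i^*+e_1+\dots+e_i$ are nondecreasing and lie in $[0,2W]$. For $l>i$, inequalities (1) and (3) give

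$$c_i+\langle p_i,w_l-w_i\rangle\le F_l(w_l)-F_{i+1}^*\le s_l-s_i.$$

Define $q_l(\xi)=\langle(\xi,1),w_l\rangle-s_l/g$ for $l=1,\dots,N$. For $i$ in the class and $l>i$, the last display implies

$$q_i(\xi_i)-q_l(\xi_i)\ge\frac{c_i-(s_l-s_i)}{\|p_i\|_\infty}+\frac{s_l-s_i}g\ge\frac{c_i}{2g}.$$

Thus $h_i\ge c_i/(2g)$, and Lemma 3 applies with $m=d-1$ and $H\le CW/g$. Write $\Pi=P/W$.

In the Lipschitz case take $j=d-1$, $n=\Pi^{2^{1-d}}$ and $\rho\to0$. The class contributes at most $C(P/n+Wn^{2^{d-1}-1})\le CW\Pi^\beta$.

In the smooth case $h_i\ge g/16$. So for all $0\le j\le d-1$ and $n\ge1$, the class contributes at most

$$C\Big(\frac{gP}n+Wn^{2^j-1}g^{-(d-1-j)/2}\Big).\tag{4}$$

If $d=1$, take $j=0$ and $n\to\infty$. Otherwise put $\gamma_j=\Pi^{-2/(d-j+2)}$, so that $\gamma_0\ge\dots\ge\gamma_{d-1}$, and distinguish three ranges.

- If $g\ge\gamma_0$, take $j=0$ and $n\to\infty$. Then (4) is at most $CW\Pi^{\beta_0}$.
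- If $\gamma_j\le g\le\gamma_{j-1}$, use this $j$ and $n=(\Pi g^{(d+1-j)/2})^{2^{-j}}\ge1$. The two terms in (4) are then equal. Their common value is a power function of $g$, equal to $W\Pi^{\beta_j}$ at $\gamma_j$ and to $W\Pi^{\beta_{j-1}}$ at $\gamma_{j-1}$.
- If $g\le\gamma_{d-1}$, take $j=d-1$ and the value of $n$ used at $\gamma_{d-1}$. Then (4) is nondecreasing in $g$.

Every class therefore contributes at most $CW\Pi^\beta$. ∎

With full information we may take $w_t=x_t^*$. Lemma 5 then shows that playing the previous minimizer attains the rate of Theorem 4 with one logarithm and no tuning. The next lemma supplies suitable points from gradients alone.

**Lemma 6.** Let $\hat F_b$ be the shifted loss in the first round of block $b$. With sums over complete blocks, Algorithm 1 satisfies

$$\sum_b\big(\hat F_b(w_b)-\hat F_b^*\big)\le CW\ln(eT),\qquad\sum_b\|w_{b+1}-w_b\|\le CP.$$

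*Proof of Lemma 6.* Fix a block. Let $t_l$ be the first round of stage $l$, let $t'$ be the last round of the block, and put $\Delta_b=F_{t'}^*-F_{t_0}^*$. By (1), $\sum_b\Delta_b\le W$. For every round $t$ of the block,

$$\langle g_t,x_{t'}^*-y_t\rangle\le F_t(x_{t'}^*)-F_t(y_t)\le\Delta_b.$$

Answering each $\kappa_b$ by $x_{t'}^*$ therefore costs at most $P+W/\mu_0=2P$ in total. Hence

$$\sum_b\mathrm{cost}_b\le2(d+1)P.\tag{5}$$

Put $r_l=\|\bar y_l-a_b\|$. Lemma 1 and convexity of the norm give, for stage $l$ and every $u\in\Omega$,

$$\sum_t\lambda_t\langle g_t,y_t-u\rangle\le\mu_l\big(\|u-a_b\|-r_l\big)+\eta.\tag{6}$$

The choice $u=a_{b+1}$ yields

$$\mu_lr_l\le\mu_0\,\mathrm{cost}_b+\eta.\tag{7}$$

In particular $\|w_b-a_b\|\le\mathrm{cost}_b+\eta P/W$. Together with (5) and the triangle inequality, this proves the second claim.

For $l<J$, use (6) with $u=\bar y_{l+1}$. By convexity and (1),

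$$F_{t_l}(\bar y_l)\le\sum_t\lambda_tF_t(y_t)\le F_{t_{l+1}}(\bar y_{l+1})+2\mu_{l+1}r_{l+1}+\eta.$$

For $l=J$, the choice $u=x_{t'}^*$ similarly gives $F_{t_J}(\bar y_J)\le F_{t'}^*+1/T+\eta$. Chaining these inequalities and applying (7),

$$\hat F_b(w_b)-\hat F_b^*\le\Delta_b+2J\mu_0\,\mathrm{cost}_b+(3J+2)\eta.$$

Sum over the at most $T$ blocks and use (5). ∎

The last lemma turns a periodic tour of exposed points into a hard instance.

**Lemma 7.** Let $z_0,z_1,\dots\in\Omega$ have period $N_0\ge3$, and let $0<\rho\le1$. Suppose there are vectors with $\|u_i\|\le1$ such that $\langle u_i,z_i-z_l\rangle\ge\rho$ whenever $l\not\equiv i\pmod{N_0}$. Put $g=\rho/4$ in the smooth case and $g=1/2$ in the Lipschitz case, and let

$$c=g\rho,\qquad\epsilon=c/N_0,\qquad N=\lfloor1/(2\epsilon)\rfloor,\qquad\ell=\lceil N_0/\rho\rceil.$$

There is a random nondecreasing sequence of $N\ell$ losses satisfying Assumptions 2 and 3, with $V^p\le\sum_{i<N}\|z_{i+1}-z_i\|$, on which every full-information learner has expected regret at least $N_0/288$.

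*Proof of Lemma 7.* Let $\chi(v)=\frac12\|v\|^2$ in the smooth case and $\chi(v)=\frac12\|v\|$ in the Lipschitz case. For $0\le i\le N$ define

$$\Phi_i(x)=\min_\lambda\Big\{\epsilon\sum_ll\lambda_l+\chi\Big(x-\sum_l\lambda_lz_l\Big)\Big\},$$

where $\lambda$ ranges over convex weights on $\{i,\dots,N\}$. This is the infimal convolution of $\chi$ with a polyhedral convex function, so it satisfies Assumption 3. In the smooth case it is a Moreau envelope [9]. On $\Omega$ we have $0\le\Phi_0\le\dots\le\Phi_N\le1$. The unique minimizer of $\Phi_i$ is $z_i$, and $\Phi_i^*=i\epsilon$.

With $p_i=gu_i$, the choice of parameters ensures

$$\chi(v)\ge|\langle p_i,v\rangle|-c/8\quad\text{for all }v,\qquad\quad l\epsilon+\langle p_i,z_i-z_l\rangle\ge i\epsilon+c\quad\text{for }l>i.\tag{8}$$

When $l\equiv i$, the second inequality holds because $(l-i)\epsilon\ge N_0\epsilon=c$.

Fix $i<N$ and call $x$ *near* if $\Phi_i(x)-\Phi_i^*\le\epsilon\rho/8$. Take the optimal weights for a near point and put $\bar z=\sum_l\lambda_lz_l$. Then $1-\lambda_i\le\rho/8$ and $\chi(x-\bar z)\le\epsilon/8$. Hence $\|\bar z-z_i\|\le\rho/8$, and (8) gives $\langle p_i,z_i-x\rangle\le c/4+\epsilon/8$. Applying both parts of (8) to arbitrary weights on $\{i+1,\dots,N\}$,

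$$\Phi_{i+1}(x)\ge i\epsilon+c-\langle p_i,z_i-x\rangle-c/8.$$

Since $c\ge3\epsilon$, every near point satisfies $\Phi_{i+1}(x)-\Phi_{i+1}^*\ge5c/8-9\epsilon/8\ge c/4$.

The sequence consists of episodes $i=0,\dots,N-1$ of $\ell$ rounds each. In episode $i$, draw an independent uniform $\tau\in\{1,\dots,\ell\}$. Use $\Phi_i$ before round $\tau$ and $\Phi_{i+1}$ from round $\tau$ on.

Condition on the earlier episodes and on the learner's randomness. Let $x_1,\dots,x_\ell$ be the actions it would take if it kept seeing $\Phi_i$. These are its true actions up to and including round $\tau$.

If at least half of them are near, round $\tau$ has expected regret at least $c/8$. Otherwise some number $k>\ell/2$ of them are not near. The expected number of these played before round $\tau$ is at least $k(k-1)/(2\ell)\ge\ell/9$, and each costs more than $\epsilon\rho/8$. In both cases the episode has expected regret at least $c/72$. Finally, $Nc\ge N_0/4$. ∎

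*Proof of Theorem 4.* If block $b+2$ is complete, then by (1) each round of block $b+1$ has regret at most

$$\big(\hat F_{b+2}(w_b)-\hat F_{b+2}^*\big)+\big(\hat F_{b+2}^*-\hat F_{b+1}^*\big).$$

The second terms sum to at most $W$. By Lemma 6, the even and the odd subsequences of $(\hat F_b,w_b)$ both satisfy (2) once $W$ and $P$ are multiplied by $C\ln(eT)$. Lemma 5 then bounds the sum of the first terms by $CW^{1-\beta}P^\beta\ln^2(eT)$. At most three blocks remain, and each of their rounds costs at most $1$. Multiplying by the block length $(J+1)K\le C\ln^2(eT)$ completes the proof. ∎

*Proof of Theorem 5.* First use the losses $\frac12\pm x^{(1)}$, where $x^{(1)}$ is the first coordinate, with independent fair signs for $\lfloor W\rfloor$ rounds. Then repeat the last loss. This sequence is admissible and has expected regret at least $\lfloor W\rfloor/2$. That settles $d=1$, and also the case in which $P/W$ is bounded by a constant.

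Now let $d\ge2$. In the smooth case choose $j\le d-2$ with $\beta_j=\beta$, which is possible because $\beta_{d-2}\ge\beta_{d-1}$. In the Lipschitz case let $j=d-2$. For an integer $n\ge3$ put

$$M=n^{2^j},\qquad n_l=\min\{n^{2^{l-1}},M\}\quad(1\le l\le d-1),\qquad N_0=\prod_ln_l=M^{d-j}/n.$$

These side lengths satisfy $n_l\le n\prod_{i<l}n_i$. For $\alpha\in\prod_l\{0,\dots,n_l-1\}$ define

$$z(\alpha)=\frac{\big(n_1\alpha_1,\dots,n_{d-1}\alpha_{d-1},\ \|\alpha\|^2\big)}{4dM^2},\qquad u(\alpha)=\frac1{2d}\Big(\frac{2\alpha_1}{n_1},\dots,\frac{2\alpha_{d-1}}{n_{d-1}},\ -1\Big).$$

Then $z(\alpha)\in\Omega$, $\|u(\alpha)\|\le1$, and

$$\langle u(\alpha),z(\alpha)-z(\alpha')\rangle=\rho\|\alpha-\alpha'\|^2,\qquad\rho=\frac1{8d^2M^2}.$$

Run through the grid cyclically as a counter, starting from $\alpha=0$, with $\alpha_1$ changing fastest. Lemma 7 applies to this tour.

In $N$ steps the digit $\alpha_l$ increases at most $N/\prod_{i<l}n_i$ times, so its total variation is at most twice that number. A unit change of $\alpha_l$ moves $z$ by at most $C\rho n_l$. The instance therefore has path variation at most $CN\rho n\le CM^{d-j}/g$. Its length is $N\ell\le CN_0^2M^4/g$.

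Put $\Pi_0=M^{d-j+2}$ in the smooth case and $\Pi_0=M^2$ in the Lipschitz case. In both cases the path variation is at most $C\Pi_0$, the length is at most $C\Pi_0^4$, and $N_0=\Pi_0^\beta$.

Choose the largest $n$ with $C'\Pi_0\le P/W$, for a sufficiently large constant $C'$. If no $n\ge3$ qualifies, then $P/W$ is bounded and we are done. Otherwise $\Pi_0\ge P/(CW)$, the path variation is at most $P/W-1$, and the length is at most $(P/W)^4$.

Concatenate $\lfloor W\rfloor$ independent copies and repeat the final loss until round $T$. Each junction adds at most $1$ to $V^-$ and at most $1$ to $V^p$, so every realization is admissible. The expected regret is at least $\lfloor W\rfloor\Pi_0^\beta/288\ge W^{1-\beta}P^\beta/C$. Some realization attains this bound. ∎

### References

[1] H. Balasundaram, K. K. Mahendran, and R. Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.

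[2] H. Balasundaram, K. K. Mahendran, and R. Vaze. Lower bound on the cumulative constrained violation for the OGD+Projection algorithm for constrained online convex optimization (COCO). arXiv:2607.10808, 2026.

[3] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.

[4] N. Campolongo and F. Orabona. A closer look at temporal variability in dynamic online learning. arXiv:2102.07666, 2021.

[5] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

[6] A. Jadbabaie, A. Rakhlin, S. Shahrampour, and K. Sridharan. Online optimization: Competing with dynamic comparators. In *AISTATS*, 2015.

[7] T. Kamijima, N. Marumo, and A. Takeda. Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425, 2026.

[8] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38, 1991.

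[9] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93, 1965.

[10] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1), 2010.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] D. Sarkar and A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.

[13] M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.

[14] T. Yang. Online accelerated gradient descent and variational regret bounds. Technical note, The University of Iowa, 2016.

[15] T. Yang, L. Zhang, R. Jin, and J. Yi. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. In *ICML*, 2016.

## A Proof of Lemma 1

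Start with the set $\Omega$. Query the centroid $y_t$ of the current set, and intersect that set with $\{x:\langle v_t,x-y_t\rangle\le0\}$. If some $v_t=0$, put all the weight on that index.

Otherwise we use Grünbaum's theorem [5]: each side of a hyperplane through the centroid of a convex body holds at least a $1/e$ fraction of its volume. The final set thus has volume at most $(1-1/e)^K\operatorname{vol}\Omega<T^{-d}\operatorname{vol}\Omega$.

For every $u\in\Omega$, some point of $(1-1/T)u+\Omega/T$ has therefore been cut off. That point is within $1/T$ of $u$, so $\min_t\langle v_t,y_t-u\rangle\le\eta$. The minimax theorem provides the weights. ∎

## B Proof of Lemma 4

In the Lipschitz case, take $c_i=F_{i+1}(w_i)-F_{i+1}^*$ and let $p_i$ be a subgradient of $F_{i+1}$ at $w_i$.

In the smooth case we use the gradient mapping [11]. Write $w=w_i$, and let $w^+$ minimize

$$U(x)=F_{i+1}(w)+\langle\nabla F_{i+1}(w),x-w\rangle+\|x-w\|^2$$

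over $\Omega$. Set $c_i=U(w^+)-F_{i+1}^*$ and $p_i=2(w-w^+)$. Smoothness gives

$$c_i\ge F_{i+1}(w^+)-F_{i+1}^*+\tfrac12\|w-w^+\|^2\ge\|p_i\|^2/8.\tag{9}$$

Convexity of $F_{i+1}$ and strong convexity of $U$ give $F_{i+1}(x)\ge U(w^+)+\|x-w^+\|^2-\|x-w\|^2$ on $\Omega$. This implies (3).

Smoothness of $F_i$ gives $\langle\nabla F_i(w),w-w^+\rangle\le e_i+\frac12\|w-w^+\|^2$. By Young's inequality,

$$F_{i+1}(w)-F_{i+1}^*=c_i+\langle\nabla F_{i+1}(w),w-w^+\rangle-\|w-w^+\|^2\le c_i+e_i+\tfrac12\|\nabla F_{i+1}(w)-\nabla F_i(w)\|^2.$$

Let $z_i$ minimize $F_i$ over $\Omega$. A convex function $F$ on $\mathbb R^d$ with $1$-Lipschitz gradient satisfies $\|\nabla F(x)-\nabla F(z)\|^2\le2\big(F(x)-F(z)-\langle\nabla F(z),x-z\rangle\big)$ [11, Theorem 2.1.5]. Optimality of $z_i$ then gives

$$\|\nabla F_i(x)-\nabla F_i(z_i)\|^2\le2\big(F_i(x)-F_i^*\big)\quad\text{for }x\in\Omega.\tag{10}$$

Put $\delta_i=\nabla F_{i+1}(z_{i+1})-\nabla F_i(z_{i+1})$ and consider the chain

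$$\nabla F_{i+1}(w),\quad\nabla F_{i+1}(w^+),\quad\nabla F_{i+1}(z_{i+1}),\quad\nabla F_i(z_{i+1}),\quad\nabla F_i(z_i),\quad\nabla F_i(w).$$

By (1), (9) and (10), the squared lengths of its five steps are at most $2c_i$, $2c_i$, $\|\delta_i\|^2$, $2(F_{i+1}^*-F_i^*)$ and $2e_i$. Therefore $\mathcal D\le C\sum_ic_i+CW+C\sum_i\|\delta_i\|^2$.

To bound the last sum, fix $\lambda\in(0,1]$ and let $M_i=\min_{x\in\Omega}F_i((1-\lambda)x)$. These numbers are nondecreasing and lie in $[0,W]$. Write $z=z_{i+1}$ and $A=F_{i+1}(z)-F_i(z)-\lambda\langle\delta_i,z\rangle$. Convexity with optimality of $z$, and smoothness, give respectively

$$M_{i+1}\ge F_{i+1}(z)-\lambda\langle\nabla F_{i+1}(z),z\rangle,\qquad M_i\le F_i(z)-\lambda\langle\nabla F_i(z),z\rangle+\lambda^2/2.$$

Thus $A\le M_{i+1}-M_i+\lambda^2/2$.

If $\delta_i\ne0$, the point $x=(1-\lambda)z-\lambda r\delta_i/\|\delta_i\|$ lies in $\Omega$ within distance $\lambda$ of $z$. Hence

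$$0\le F_{i+1}(x)-F_i(x)\le A-\lambda r\|\delta_i\|+\lambda^2/2.$$

It follows that $\lambda r\|\delta_i\|\le M_{i+1}-M_i+\lambda^2$. So at most $W/\lambda^2$ indices satisfy $r\|\delta_i\|\ge2\lambda$. We also have $\|\delta_i\|\le2G$ and $N\le T$. Summing over dyadic $\lambda$ between $T^{-1/2}$ and $1$ gives $\sum_i\|\delta_i\|^2\le CW\ln(eT)$. ∎
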